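\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,cite}

\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}

\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bs}{\mathbf{s}}
\newcommand{\bd}{\mathbf{d}}
\newcommand{\Cavg}{C_\mathrm{avg}}
\newcommand{\Cmax}{C_\mathrm{max}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\Var}{\operatorname{Var}}

\begin{document}

\title{How Much Is Negligible Cooperation Worth?\\
Exact Maximal-Error Sum-Capacity for an\\ Open Set of Multiple Access Channels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The encoders of a multiple access channel can coordinate through a cooperation facilitator, a node that sees both messages and replies over rate-limited links. As the rates of these links tend to zero, the gain in maximal-error sum-capacity tends to the gap between the average- and maximal-error sum-capacities of the unassisted channel. This work studies that gap for two deterministic encoders and finite alphabets of size at least two. First, if distinct input pairs give distinct output distributions, the maximal-error capacity region equals the regularization of an explicit region defined by worst-case couplings of the inputs. Second, under explicit conditions, the maximal-error sum-capacity has a single-letter max-min formula. Whenever $|\Y|\geq|\X_1||\X_2|$, there is a nonempty open set of channels on which these conditions hold and the gap is positive. For a two-parameter family, in a stated parameter range, the entire region is found in closed form. Third, if $|\Y|\geq|\X_1|+|\X_2|-1$, then for almost every channel, negligible cooperation increases the maximal-error sum-capacity unless one encoder can attain the average-error sum-capacity alone.
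\end{abstract}

\section{Introduction}

When two encoders transmit at the same time, some pairs of codewords interfere more than others. A code designed for small average error can give up on the worst pairs as long as they are rare. A code designed for small maximal error cannot. Cooperation helps because encoders that coordinate can avoid those pairs.

Noorzad, Effros, and Langberg study this effect on the multiple access channel (MAC) by adding a cooperation facilitator (CF) that talks to both encoders. They show that if the CF knows both messages, then any positive CF output rates make the maximal- and average-error sum-capacities equal \cite{reliability}. They also show that the average-error gain vanishes with those rates \cite{source}. Under the maximal-error criterion, negligible cooperation is therefore worth exactly $\Cavg-\Cmax$, where $\Cavg$ and $\Cmax$ are the two sum-capacities without a CF. We call this difference the \emph{jump}.

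This answer involves an unknown quantity. The value of $\Cavg$ is classical \cite{Ahlswede}, but finding $\Cmax$ has been open since Dueck showed in 1978 that it can be smaller \cite{Dueck}. Two questions thus remain. How large is the jump, and which channels have one?

We answer the first question for a class of MACs with nonempty interior. For these channels we prove that
\begin{equation}\label{eq:main}
\Cmax=\max_{p_1,p_2}\ \min_{\pi\in\Pi(p_1,p_2)}\big[I_\pi(X_1,X_2;Y)+I_\pi(X_1;X_2)\big],
\end{equation}
where $\Pi(p_1,p_2)$ is the set of joint distributions with marginals $p_1$ and $p_2$. Roughly, the class consists of channels whose output contains a noisy copy of each input, whose worst coupling is close to a product, and whose individual rate constraints leave the sum-rate bound attainable. We know of no earlier exact evaluation of $\Cmax$ for a channel with a positive jump. Along the way, we obtain a multi-letter characterization of the maximal-error capacity region of every MAC whose transition matrix has distinct rows.

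We answer the second question for almost every MAC with $|\Y|\geq|\X_1|+|\X_2|-1$. There is a jump except in the trivial case where a single encoder attains $\Cavg$. For these alphabets, Dueck's example is thus typical of channels that need both encoders.

Both answers reverse the mechanism behind the infinite slope of the average-error sum-capacity \cite{kUser}. Correlating the inputs by an amount $\theta$ costs $O(\theta^2)$ in mutual information, yet it can change $I(X_1,X_2;Y)$ by order $\theta$. A CF picks the sign that helps. A maximal-error code must work under every joint distribution of the messages, so it must also withstand the sign that hurts. The difficulty is that codebooks are exponentially sparse, and it is not clear that arbitrary codebooks admit a harmful coupling. We build one by coupling noisy copies of the codewords.

Earlier work on the jump concerns particular channels. For Dueck's MAC, a constant number of CF bits already increases the sum-capacity \cite{contrast}. For the binary adder MAC, Zhang \cite{Zhang} recently proved $\Cmax<3/2$ bits, and Yu \cite{Yu} improved the bound; the exact value is not known. Wei and Kosut \cite{WeiKosut} give a general maximal-error converse whose first-order term is $\Cavg$. With stochastic encoders, the two error criteria give the same region \cite{Cai}.

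Our proofs draw on several earlier ideas. The sum of mutual informations in (\ref{eq:main}) occurs in random coding exponents for the MAC \cite{LiuHughes}. Selecting a code by superexponential concentration is standard for arbitrarily varying channels \cite{CK}. Our coupling lemma is a reverse hypercontractive inequality \cite{Borell,MOS} in entropic form \cite{BeigiNair}, proved by a sequential coupling in the style of Marton \cite{Marton}. Reverse hypercontractivity is applied to unbalanced adder codes in \cite{AKKN}. For the second question, we use regularity conditions and a genericity result from the second-order analysis of Yavas and Tan \cite{YT}, and we follow their strategy of passing from output correlations to input correlations.

\section{The Channel and Cooperation Model}

A MAC is a stochastic matrix $W(y|x_1,x_2)$ on finite alphabets $\X_1$, $\X_2$, and $\Y$, with $|\X_1|,|\X_2|\geq2$. Its row for the input pair $x=(x_1,x_2)$ is $W_x$, and its memoryless extension is $W^n$. An input distribution $\pi$ induces the output distribution $\pi W$. Boldface letters denote sequences of length $n$. Logarithms are natural unless a rate is given in bits. ``Open'' and ``almost every'' refer to the usual topology and Lebesgue measure on stochastic matrices of a fixed size.

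A code consists of two deterministic encoders, each mapping its own message to a sequence in $\X_i^n$, and a decoder that estimates both messages from $\bY$. Its average and maximal error probabilities are the mean and the maximum, over message pairs, of the probability of incorrect decoding. The regions $\mathscr{C}_\mathrm{avg}$ and $\mathscr{C}_\mathrm{max}$ are the closures of the sets of rate pairs at which the respective error probability can be driven to zero. The largest values of $R_1+R_2$ in these regions are $\Cavg$ and $\Cmax$.

With a $(\mathbf{C}_\mathrm{in},\mathbf{C}_\mathrm{out})$-CF, encoder $i$ first sends the CF a function of its message at rate $C_\mathrm{in}^i$. The CF replies at rate $C_\mathrm{out}^i$ with a function of everything it has received, and the codeword may depend on this reply. We write $C_\mathrm{sum,max}(\mathbf{C}_\mathrm{in},\mathbf{C}_\mathrm{out})$ for the resulting maximal-error sum-capacity, and $\mathbf{C}_\mathrm{in}^*$ for input rates large enough to convey both messages.

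\section{Prior Results on the Gain of Negligible Cooperation}

We begin with the results that reduce the study of negligible cooperation to that of the jump.

\begin{prop}[{\cite[Theorem 1]{reliability}, \cite[Theorem 3 and Corollary 5]{source}}]\label{prop:jump}
For every MAC,
\[
\lim_{h\to0^+}C_\mathrm{sum,max}\big(\mathbf{C}_\mathrm{in}^*,(h,h)\big)=\Cavg.
\]
For each $\mathbf{C}_\mathrm{in}\in\mathbb{R}^2_{>0}$, the function $C_\mathrm{sum,max}(\mathbf{C}_\mathrm{in},\cdot)$ is discontinuous at $\mathbf{0}$ if and only if $\Cavg>\Cmax$.
\end{prop}

Recall that $\Cavg=\max_{p_1p_2}I(X_1,X_2;Y)$. Call a pair $(p_1,p_2)$ that attains this maximum \emph{optimal}. For an optimal pair with output distribution $q$, put $d(x)=D(W_x\|q)$. The Kuhn--Tucker conditions state that
\begin{equation}\label{eq:KT}
\sum_{x_2}p_2(x_2)d(x_1,x_2)\leq\Cavg,\quad\text{with equality if }p_1(x_1)>0,
\end{equation}
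and likewise with the encoders exchanged. The class $\mathcal{C}^*$ of \cite{kUser,source} consists of the MACs that have an optimal pair for which $d$ is not constant on the support of $p_1p_2$. For these MACs, the average-error sum-capacity has infinite slope at $\mathbf{C}_\mathrm{out}=\mathbf{0}$ \cite[Theorem 3]{kUser}.

We next state the conditions of Yavas and Tan. Call $W$ \emph{regular} if all its entries are positive, its optimal pair $(p_1,p_2)$ is unique, and the following hold.
\begin{itemize}
\item[(R1)] Let $V_1(x_1,y)=\sum_{x_2}p_2(x_2)W(y|x_1,x_2)$, and define $V_2$ symmetrically. The rows of $V_1$ and $V_2$ together span a space of dimension $|\X_1|+|\X_2|-1$.
\item[(R2)] Let $(X_1,X_1')$ be independent of $(X_2,X_2')$, where $X_i$ and $X_i'$ both have distribution $p_i$. If the outputs of two channel uses with inputs $(X_1,X_2)$ and $(X_1',X_2')$ are independent, then $X_i$ is independent of $X_i'$ for $i=1,2$.
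\end{itemize}
Both (R1) and (R2) hold if the rows of $W$ are linearly independent.

\begin{prop}[{\cite[Section II-D]{YT}, with weight $\alpha=1$}]\label{prop:YT}
Let $|\Y|\geq|\X_1|+|\X_2|-1$. Among the MACs that have an optimal pair with $I(X_1;Y|X_2)>0$ and $I(X_2;Y)>0$, almost every one is regular.
\end{prop}

We use Proposition \ref{prop:YT} only in the proof of Corollary \ref{cor:generic}.

\section{Size and Existence of the Jump}

For input distributions $p_1$ and $p_2$, define
\begin{align*}
J_1(p_1,p_2;W)&=\min_\pi I_\pi(X_1;X_2,Y),\\
J_2(p_1,p_2;W)&=\min_\pi I_\pi(X_2;X_1,Y),\\
J_{12}(p_1,p_2;W)&=\min_\pi\big[I_\pi(X_1,X_2;Y)+I_\pi(X_1;X_2)\big],
\end{align*}
where each minimum is over $\Pi(p_1,p_2)$. By the chain rule, $J_{12}\geq\max\{J_1,J_2\}$. Let $\mathscr{R}(W)$ be the union, over $(p_1,p_2)$, of the pentagons
\begin{equation}\label{eq:pentagon}
0\leq R_1\leq J_1,\qquad 0\leq R_2\leq J_2,\qquad R_1+R_2\leq J_{12}.
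\end{equation}
Our first result says that these quantities govern maximal-error communication.

\begin{thm}\label{thm:region}
If the rows of $W$ are distinct, then $\mathscr{C}_\mathrm{max}$ is the closure of $\bigcup_{n\geq1}\frac1n\mathscr{R}(W^n)$.
\end{thm}

Our main result gives conditions under which a single letter suffices for the sum-rate.

\begin{thm}\label{thm:exact}
Let $\pi^*$ be a strictly positive distribution on $\X_1\times\X_2$ with marginals $p_1$ and $p_2$. Put $q^*=\pi^*W$ and $k=\pi^*/(p_1p_2)$. Suppose that for some $R^*$ and some $\rho\in(0,1]$:
\begin{itemize}
\item[(A1)] $D(W_x\|q^*)+\log k(x)=R^*$ for all $x$;
\item[(A2)] for $i=1,2$, there is a channel $\Lambda_i$ from $\Y$ to $\X_i$ such that for all $x$ and $s$,
\[
\sum_yW_x(y)\Lambda_i(s|y)=\rho\,\mathbf{1}\{s=x_i\}+(1-\rho)p_i(s);
\]
\item[(A3)] $|k(x)-1|\leq\rho^2/4$ for all $x$;
\item[(A4)] $J_1(p_1,p_2;W)+J_2(p_1,p_2;W)\geq R^*$.
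\end{itemize}
Then $\Cmax=R^*$, and (\ref{eq:main}) holds. If in addition $\pi^*\neq p_1p_2$ and some output symbol has positive probability under every input pair, then $\Cmax<\Cavg$.
\end{thm}

Condition (A1) says that $\pi^*$ is a stationary point of the expression in (\ref{eq:main}). Condition (A2) says that a noisy copy of either input can be extracted from the output. The next corollary shows that the conditions do not require any symmetry.

\begin{cor}\label{cor:open}
For all alphabets with $|\Y|\geq|\X_1||\X_2|$, there is a nonempty open set of MACs on which (A1)--(A4) hold and $\Cmax<\Cavg$.
\end{cor}

For some channels we obtain the entire region.

\begin{cor}\label{cor:example}
Let $\X_1=\X_2=\{0,1\}$, and let $a,b,c>0$ with $a+b+c=1$. Suppose the decoder observes the pair $(X_1,X_2)$ with probability $a$, the integer $X_1+X_2$ with probability $b$, and an erasure with probability $c$. Put $t=\frac{b\ln2}{2c}$ and assume $\tanh t\leq a^2/4$. Then $\mathscr{C}_\mathrm{max}$ is given, in bits, by
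\[
0\leq R_1,R_2\leq a+b,\qquad R_1+R_2\leq 2a+\tfrac32b-c\log_2\cosh t.
\]
The jump equals $c\log_2\cosh t$ bits.
\end{cor}

For example, $(a,b,c)=(\frac12,\frac1{14},\frac37)$ satisfies the hypothesis and has a jump of about $0.001$ bits. The jumps that we compute exactly are small, because (A3) keeps $\pi^*$ close to a product. Our next result needs no such assumption.

\begin{thm}\label{thm:strict}
Every regular MAC in $\mathcal{C}^*$ satisfies $\Cmax<\Cavg$.
\end{thm}

Let $C_\mathrm{single}$ be the largest capacity of a point-to-point channel obtained from $W$ by holding one of the two inputs constant. Clearly $C_\mathrm{single}\leq\Cmax\leq\Cavg$.

\begin{cor}\label{cor:generic}
Let $|\Y|\geq|\X_1|+|\X_2|-1$. For almost every MAC, the following are equivalent:
\begin{itemize}
\item[(i)] $C_\mathrm{sum,max}(\mathbf{C}_\mathrm{in},\cdot)$ is discontinuous at $\mathbf{0}$ for every $\mathbf{C}_\mathrm{in}\in\mathbb{R}^2_{>0}$;
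\item[(ii)] the MAC belongs to $\mathcal{C}^*$;
\item[(iii)] $\Cavg>C_\mathrm{single}$.
\end{itemize}
\end{cor}

We remark that Theorem \ref{thm:strict} does not extend to all of $\mathcal{C}^*$. Let the inputs be $\pm1$, and let $Y$ equal $X_1$ or $X_2$ according to a hidden fair coin. For independent inputs with means $u_1,u_2$ and $w=(u_1+u_2)/2$, Pinsker's inequality gives, in bits,
\[
I(X_1,X_2;Y)\leq\frac12-\frac{w^2}{2\ln2}+\frac{u_1u_2}2\leq\frac12 .
\]
Equality holds for uniform inputs and for no others. The MAC is in $\mathcal{C}^*$, since $d$ is one bit when the inputs agree and zero otherwise. Now let the encoders send $(s_1,s_1)$ and $(s_2,-s_2)$ over two channel uses. Whatever $s_1$ and $s_2$ are, the output is each of these two words with probability $1/2$. Each encoder thus sees an erasure channel that the other cannot affect, and $\Cmax=\Cavg=1/2$ bit. Dependence within pairs of channel uses plays a similar role in the second-order examples of \cite{YT}.

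Sections \ref{sec:region}, \ref{sec:exact}, and \ref{sec:strict} derive the three theorems from lemmas. Section \ref{sec:proofs} proves the lemmas and the corollaries.

\section{The Maximal-Error Region: Distinct Rows}\label{sec:region}

If a code has maximal error probability below $1/2$, then both encoders are injective. We may therefore identify the message sets with codebooks $\A_i\subseteq\X_i^n$. All our converses start from the next lemma.

\begin{lem}\label{lem:fano}
Suppose a code has maximal error probability $\epsilon<1/2$, and put $\eta=\frac{\log2}{n}+\epsilon\log|\X_1||\X_2|$. For every joint distribution of $(\bX_1,\bX_2)$ on $\A_1\times\A_2$,
\begin{align}
H(\bX_1)&\leq I(\bX_1;\bX_2,\bY)+n\eta,\qquad H(\bX_2)\leq I(\bX_2;\bX_1,\bY)+n\eta,\notag\\
H(\bX_1)+H(\bX_2)&\leq I(\bX_1,\bX_2;\bY)+I(\bX_1;\bX_2)+n\eta.\label{eq:fano}
\end{align}
\end{lem}

Apply the lemma to all couplings of the uniform distributions on $\A_1$ and $\A_2$. It shows that the rates of the code, each reduced by $\eta$ and truncated at zero, lie in $\frac1n\mathscr{R}(W^n)$. This is the converse part of Theorem \ref{thm:region}. The direct part follows from the next lemma applied to $W^n$, which also has distinct rows.

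\begin{lem}[Achievability]\label{lem:ach}
If the rows of $W$ are distinct, then $\mathscr{R}(W)\subseteq\mathscr{C}_\mathrm{max}$.
\end{lem}

\section{Size of the Jump: The Single-Letter Case}\label{sec:exact}

In this section we prove Theorem \ref{thm:exact}. For a function $f$ on $\X_1\times\X_2$, write $f^{\otimes n}(\bx_1,\bx_2)=\prod_tf(x_{1t},x_{2t})$. We use $D(\lambda\|\nu)=\sum\lambda\log(\lambda/\nu)$ also when the nonnegative measure $\nu$ is not normalized.

Let $P_i$ be any distribution on $\X_i^n$, and let $\pi\in\Pi(P_1,P_2)$. We have
\[
I_\pi(\bX_1,\bX_2;\bY)=\sum_t\E D(W_{X_{1t},X_{2t}}\|q^*)-D\big(\pi W^n\|(q^*)^n\big).
\]
Substituting (A1) gives
\begin{equation}\label{eq:identity}
I_\pi(\bX_1,\bX_2;\bY)+I_\pi(\bX_1;\bX_2)=nR^*+D\big(\pi\|P_1P_2k^{\otimes n}\big)-D\big(\pi W^n\|(q^*)^n\big).
\end{equation}
We seek a coupling for which the first divergence is at most the second. The next lemma supplies it.

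\begin{lem}[Coupling]\label{lem:coupling}
Let $\kappa\colon\X_1\times\X_2\to[-\frac14,\frac14]$ satisfy $\sum_{s_1}p_1(s_1)\kappa(s_1,\cdot)=0$ and $\sum_{s_2}p_2(s_2)\kappa(\cdot,s_2)=0$. For all distributions $\mu_i$ on $\X_i^n$, there is $\lambda\in\Pi(\mu_1,\mu_2)$ with
\[
D\big(\lambda\|\mu_1\mu_2(1+\kappa)^{\otimes n}\big)\leq\tfrac12D(\mu_1\|p_1^n)+\tfrac12D(\mu_2\|p_2^n).
\]
\end{lem}

Applying this lemma directly to a codebook would lose a term linear in $n$. We apply it to noisy codewords instead. Let $T_i(s|x_i)$ be the right side of (A2), and put
\[
\mu_i=P_iT_i^n,\qquad\kappa=(k-1)/\rho^2.
\]
Since $\pi^*$ has marginals $p_1$ and $p_2$, the function $\kappa$ has zero row and column means. By (A3), $|\kappa|\leq1/4$. The zero means also give
\begin{equation}\label{eq:factor}
\sum_{s_1,s_2}T_1(s_1|x_1)T_2(s_2|x_2)\big(1+\kappa(s_1,s_2)\big)=1+\rho^2\kappa(x)=k(x).
\end{equation}
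Take $\lambda$ from Lemma \ref{lem:coupling}, and consider the two measures
\[
\lambda(\bs_1,\bs_2)\prod_{i=1}^2\frac{P_i(\bx_i)T_i^n(\bs_i|\bx_i)}{\mu_i(\bs_i)}
\qquad\text{and}\qquad
(1+\kappa)^{\otimes n}(\bs_1,\bs_2)\prod_{i=1}^2P_i(\bx_i)T_i^n(\bs_i|\bx_i).
\]
The $(\bx_1,\bx_2)$-marginal of the first is a coupling $\pi\in\Pi(P_1,P_2)$. By (\ref{eq:factor}), that of the second is $P_1P_2k^{\otimes n}$. The log-sum inequality now yields
\begin{equation}\label{eq:cost}
D\big(\pi\|P_1P_2k^{\otimes n}\big)\leq D\big(\lambda\|\mu_1\mu_2(1+\kappa)^{\otimes n}\big)\leq\max_iD(\mu_i\|p_i^n).
\end{equation}
By (A2), the channel $\Lambda_i^n$ maps $\pi W^n$ to $\mu_i$ and $(q^*)^n$ to $p_i^n$. Data processing gives
\begin{equation}\label{eq:penalty}
\max_iD(\mu_i\|p_i^n)\leq D\big(\pi W^n\|(q^*)^n\big).
\end{equation}
Combining (\ref{eq:identity}), (\ref{eq:cost}), and (\ref{eq:penalty}), we get
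\begin{equation}\label{eq:tensor}
J_{12}(P_1,P_2;W^n)\leq nR^*\qquad\text{for all }n,\ P_1,\ P_2.
\end{equation}
Together with Lemma \ref{lem:fano}, this proves $\Cmax\leq R^*$.

For the reverse inequality, take $n=1$ and $P_i=p_i$. The right side of (\ref{eq:identity}) becomes
\begin{equation}\label{eq:one}
R^*+D(\pi\|\pi^*)-D(\pi W\|\pi^*W),
\end{equation}
which is at least $R^*$. In view of (\ref{eq:tensor}), $J_{12}(p_1,p_2;W)=R^*$, and this is the maximum in (\ref{eq:main}). By (A4), the pentagon (\ref{eq:pentagon}) contains a point with sum $R^*$. By (A2), the rows of $W$ are distinct, so Lemma \ref{lem:ach} gives $\Cmax\geq R^*$.

Finally, suppose $W_x(y_0)\geq\beta>0$ for all $x$. Then $W$ is a mixture that puts weight $\beta$ on the channel with constant output $y_0$. By convexity, $D(\pi W\|\pi^*W)\leq(1-\beta)D(\pi\|\pi^*)$. Setting $\pi=p_1p_2$ in (\ref{eq:one}) gives
\[
\Cavg\geq R^*+\beta D(p_1p_2\|\pi^*),
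\]
which completes the proof of Theorem \ref{thm:exact}.

\section{Existence of the Jump: Regular Channels}\label{sec:strict}

In this section we prove Theorem \ref{thm:strict}. Let $W$ be regular, with optimal pair $(p_1,p_2)$, and let $q$ and $d$ be as in (\ref{eq:KT}).

We identify each symbol with its indicator vector, so that $\bX_i\in\mathbb{R}^{n|\X_i|}$ and $\E X_{it}$ is the distribution of $X_{it}$. Put $\Sigma_i=\operatorname{diag}(p_i)-p_ip_i^\top$. We write $|\cdot|$, $\|\cdot\|$, and $\|\cdot\|_F$ for the Euclidean, operator, and Frobenius norms. The letter $L$ denotes constants that depend only on $W$ and may change from line to line.

The first lemma says that if there were no jump, the codewords of good codes could be weighted so that their symbols are nearly uncorrelated.

\begin{lem}\label{lem:white}
Suppose $W$ is regular and $\Cmax=\Cavg$. There are a constant $c>0$ depending only on $W$, a sequence of codes with $n\to\infty$ and vanishing maximal error probability, and distributions $P_i$ on their codebooks with the following properties. If $\bX_i\sim P_i$ has covariance matrix $K_i$, then
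\begin{itemize}
\item[(a)] $H(\bX_1)+H(\bX_2)\geq n\Cavg-o(n)$ and $\sum_t|\E X_{it}-p_i|=o(n)$;
\item[(b)] $c\,\E\big|\E[\bX_i|O]-\E\bX_i\big|^2\leq I(\bX_i;O)$ for every random variable $O$;
\item[(c)] $\|K_i\|\leq1/(2c)$ and $\|K_i-I_n\otimes\Sigma_i\|_F^2=o(n)$.
\end{itemize}
\end{lem}

The second lemma lets us steer such codewords with Gaussian vectors. Write $\xi_i=\bX_i-\E\bX_i$.

\begin{lem}\label{lem:gauss}
In the setting of Lemma \ref{lem:white}, fix $s\in(0,\frac12]$. Then $\bX_i$ can be coupled with a standard Gaussian vector $G_i\in\mathbb{R}^{n|\X_i|}$ so that $M_i=\E[\xi_iG_i^\top]$ satisfies
\[
\|M_i-\sqrt s\,I_n\otimes\Sigma_i\|_F\leq Ls\sqrt n+o(\sqrt n).
\]
\end{lem}

Now let $W\in\mathcal{C}^*$, and assume for contradiction that $\Cmax=\Cavg$. View $d$ as an $|\X_1|\times|\X_2|$ matrix, and put $\bd=I_n\otimes d$. Fix $\theta>0$ with $\theta\|d\|\leq1/2$. Let $(G_1,G_2)$ be jointly Gaussian with standard marginals and
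\[
\E[G_1G_2^\top]=-\theta\bd.
\]
Given $(G_1,G_2)$, draw $\bX_1$ and $\bX_2$ independently, each from its conditional distribution given $G_i$ in Lemma \ref{lem:gauss}. This defines a coupling of $P_1$ and $P_2$. By data processing,
\begin{equation}\label{eq:gcost}
I(\bX_1;\bX_2)\leq I(G_1;G_2)=-\tfrac n2\log\det(I-\theta^2dd^\top)\leq L\theta^2n.
\end{equation}

We next compute the effect of the coupling on $d$. Write
\[
\E[\xi_i|G_i]=M_iG_i+\psi_i(G_i).
\]
The Hermite expansion of $\psi_i$ contains only degrees two and higher, and $\E|\psi_i|^2\leq\E|\xi_i|^2\leq n$. After rotating $G_1$ and $G_2$ by the singular vectors of $\bd$, their coordinates form independent pairs with correlations at most $\theta\|d\|$ in absolute value, and any unpaired coordinates are independent of the rest. By Mehler's formula, conditioning on $G_1$ therefore maps the degree-$j$ Hermite space of $G_2$ into that of $G_1$ with norm at most $(\theta\|d\|)^j$. Terms of different degrees are uncorrelated, so
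\[
\E[\xi_1^\top\bd\,\xi_2]\leq-\theta\operatorname{tr}\big(M_2^\top\bd^\top M_1\bd\big)+\|d\|^3\theta^2n.
\]
The trace is bilinear in $(M_1,M_2)$ and is at most $\|d\|^2\|M_1\|_F\|M_2\|_F$ in absolute value. By Lemma \ref{lem:gauss}, it is at least $n(sv-Ls^{3/2})-o(n)$, where
\[
v=\operatorname{tr}(\Sigma_2d^\top\Sigma_1d)=\sum_xp_1(x_1)p_2(x_2)\big(d(x)-\Cavg\big)^2.
\]
The second equality follows from (\ref{eq:KT}), and $v>0$ because $W\in\mathcal{C}^*$.

By Lemma \ref{lem:white}(a), $(\E\bX_1)^\top\bd\,\E\bX_2=n\Cavg+o(n)$. Hence
\begin{equation}\label{eq:ggain}
I(\bX_1,\bX_2;\bY)\leq\sum_t\E\,d(X_{1t},X_{2t})\leq n\Cavg-n\theta(sv-Ls^{3/2})+L\theta^2n+o(n).
\end{equation}
Substitute (\ref{eq:gcost}), (\ref{eq:ggain}), and Lemma \ref{lem:white}(a) into (\ref{eq:fano}). Dividing by $n\theta$ and letting $n\to\infty$ gives
\[
sv-Ls^{3/2}\leq L\theta.
\]
This is false if we first choose $s$ small and then choose $\theta$ small. Theorem \ref{thm:strict} follows.

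To pass to almost every channel, we need one more lemma.

\begin{lem}\label{lem:null}
Let $|\Y|\geq3$. For almost every $W$, there is no product distribution $p=p_1p_2$ such that each $p_i$ has at least two points in its support and $D(W_x\|pW)$ is constant on the support of $p$.
\end{lem}

\section{Proofs}\label{sec:proofs}

\subsection{Proof of Lemma \ref{lem:fano}}

Under any distribution on $\A_1\times\A_2$, the decoder errs with probability at most $\epsilon$. Fano's inequality gives $H(\bX_1,\bX_2|\bY)\leq n\eta$. The first two claims follow at once. The third follows from $H(\bX_1)+H(\bX_2)=H(\bX_1,\bX_2)+I(\bX_1;\bX_2)$.

\subsection{Proof of Lemma \ref{lem:ach} (Achievability)}

Fix $(p_1,p_2)$. The product coupling shows that $J_1\leq I(X_1;Y|X_2)$, so encoder 1 can achieve rate $J_1$ while encoder 2 repeats one symbol. The same holds for $J_2$. This settles the case where $J_1$ or $J_2$ is zero. Otherwise it suffices to treat $R_1,R_2>0$ that satisfy (\ref{eq:pentagon}) strictly. Put $N_i=\lceil e^{nR_i}\rceil$.

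\emph{Typical triples.} Let $\mathcal{T}$ be the set of triples $(\bx_1,\bx_2,\by)$ whose joint type $P$ satisfies
\[
\|P_{X_i}-p_i\|_1\leq\varepsilon\quad(i=1,2),\qquad\|P-P_{X_1X_2}\times W\|_1\leq\varepsilon.
\]
By compactness, there is $\gamma>0$ such that for all small $\varepsilon$, every such $P$ has
\begin{gather*}
I_P(X_1;X_2,Y)\geq R_1+2\gamma,\qquad I_P(X_2;X_1,Y)\geq R_2+2\gamma,\\
I_P(X_1,X_2;Y)+I_P(X_1;X_2)\geq R_1+R_2+2\gamma.
\end{gather*}
Let $\bX_i\sim p_i^n$ be independent. A sequence of type $P_{X_i}$ has probability at most $e^{-nH_P(X_i)}$. Counting the sequences of each conditional type, we find that for large $n$ and all $\bx_1,\bx_2,\by$, each of
\begin{equation}\label{eq:packing}
N_1\Pr\{(\bX_1,\bx_2,\by)\in\mathcal{T}\},\quad N_2\Pr\{(\bx_1,\bX_2,\by)\in\mathcal{T}\},\quad N_1N_2\Pr\{(\bX_1,\bX_2,\by)\in\mathcal{T}\}
\end{equation}
is at most $e^{-n\gamma}$.

\emph{The code.} Draw $\bX_i(1),\dots,\bX_i(N_i)$ independently from $p_i^n$. Discard a codeword if its type is farther than $\varepsilon$ from $p_i$, or if it is within Hamming distance $\delta n$ of a codeword with another index in the same codebook.

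Since $R_i<J_i\leq H(p_i)$, the number $\zeta=\frac13\min_i(H(p_i)-R_i)$ is positive. Choose $\varepsilon$ and $\delta$ so small that a ball of radius $\delta n$ around a sequence of acceptable type has at most $e^{n\zeta}$ points, each of probability at most $e^{-n(H(p_i)-\zeta)}$. Each codeword is then discarded with probability $o(1)$. With probability $1-o(1)$, at least half of each codebook survives.

Given $\by$, the decoder considers the surviving pairs $v=(\bx_1,\bx_2)$ with $(v,\by)\in\mathcal{T}$. It outputs one that maximizes $W^n(\by|v)$.

\emph{Error analysis.} For arbitrary $u,v\in\X_1^n\times\X_2^n$ that differ in at least $\delta n$ positions, let
\[
f_u(v)=W^n\big(\{\by:(v,\by)\in\mathcal{T},\ W^n(\by|v)\geq W^n(\by|u)\}\,\big|\,u\big).
\]
For all other $u$ and $v$, let $f_u(v)=0$. If a surviving pair $u$ is sent, then $(u,\bY)\in\mathcal{T}$ with probability $1-o(1)$, uniformly in $u$, by Chebyshev's inequality. Its error probability is therefore at most $o(1)+F_u$, where
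\[
F_u=\sum_{j=1}^{N_1}\sum_{l=1}^{N_2}f_u\big(\bX_1(j),\bX_2(l)\big).
\]
We bound $F_u$ for all $u\in\X_1^n\times\X_2^n$ at once, so $u$ is not random in what follows.

Distinct rows give $\omega=\max_{x\neq x'}\sum_y\sqrt{W_x(y)W_{x'}(y)}<1$. Put $\tau=\max\{e^{-n\gamma},\omega^{\delta n}\}$. The Bhattacharyya bound gives $f_u\leq\tau$. Let $\bar f_u(\bx_2)=\E f_u(\bX_1,\bx_2)$. Averaging (\ref{eq:packing}) over $\by$ gives
\[
N_1\bar f_u(\bx_2)\leq\tau,\qquad N_2\E f_u(\bx_1,\bX_2)\leq\tau,\qquad N_1N_2\E\bar f_u(\bX_2)\leq\tau.
\]
If independent variables $Z_j\in[0,\sigma]$ satisfy $\sum_j\E Z_j\leq\sigma$, then $\E\exp(\sum_jZ_j/\sigma)\leq e^{e-1}$, and so
\begin{equation}\label{eq:chernoff}
\Pr\Big\{\sum_jZ_j>n^2\sigma\Big\}\leq e^{2-n^2}.
\end{equation}
There are only exponentially many choices of $u$ and $\bx_1$. By (\ref{eq:chernoff}) with $\sigma=\tau$, the second codebook satisfies, with probability $1-o(1)$,
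\[
\sum_lf_u(\bx_1,\bX_2(l))\leq n^2\tau\quad\text{and}\quad\sum_lN_1\bar f_u(\bX_2(l))\leq n^2\tau\qquad\text{for all }u,\bx_1.
\]
Fix such a codebook. The variables $Z_j=\sum_lf_u(\bX_1(j),\bX_2(l))$ are then independent and meet the hypotheses of (\ref{eq:chernoff}) with $\sigma=n^2\tau$. With probability $1-o(1)$, we thus have $F_u\leq n^4\tau$ for all $u$. Since $n^4\tau\to0$, the lemma follows.

\subsection{Proof of Lemma \ref{lem:coupling} (Coupling)}

First let $n=1$. With expectations taken under $\mu_1\mu_2$, put
\[
a(s_1)=\E\kappa(s_1,S_2),\quad b(s_2)=\E\kappa(S_1,s_2),\quad m=\E\kappa,\quad g=a+b-m.
\]
Define $\lambda=\mu_1\mu_2(1+\kappa-g)$. It is nonnegative because $|\kappa|+|g|\leq1$. It has marginals $\mu_1$ and $\mu_2$ because $\kappa-g$ has zero row and column means. Using $\log u\leq u-1$, $\E g=m$, and $\E g^2=\E a^2+\E b^2-m^2$, we get
\[
D\big(\lambda\|\mu_1\mu_2(1+\kappa)\big)\leq\E\Big[-g+\frac{g^2}{1+\kappa}\Big]\leq|m|+\tfrac43(\E a^2+\E b^2).
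\]
Let $\delta_i=\|\mu_i-p_i\|_1$. Since $\kappa$ has zero means under $p_1$ and $p_2$,
\[
|a|\leq\delta_2/4,\qquad|b|\leq\delta_1/4,\qquad|m|\leq\delta_1\delta_2/4.
\]
The divergence is therefore at most $\frac5{24}(\delta_1^2+\delta_2^2)$. Pinsker's inequality, $\delta_i^2\leq2D(\mu_i\|p_i)$, completes the case $n=1$.

For general $n$, generate the pairs $(S_{1t},S_{2t})$ in order. At time $t$, use the coupling above for the conditional distributions $\mu_{it}=\mu_i(\cdot|S_i^{t-1})$. Given both pasts, $S_{it}$ has distribution $\mu_{it}$, so $\mathbf{S}_i\sim\mu_i$. By the chain rule,
\[
D\big(\lambda\|\mu_1\mu_2(1+\kappa)^{\otimes n}\big)\leq\tfrac12\sum_{i=1}^2\sum_{t=1}^n\E D(\mu_{it}\|p_i)=\tfrac12\sum_{i=1}^2D(\mu_i\|p_i^n).
\]

\subsection{Proof of Lemma \ref{lem:white}}

The rows of $V_1$ and $V_2$ always satisfy $V_1^\top p_1=V_2^\top p_2$. By (R1), this is their only linear relation up to scaling. Hence
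\begin{equation}\label{eq:inj}
(u_1,u_2)\mapsto V_1^\top u_1+V_2^\top u_2\ \text{ is injective on pairs of zero-sum vectors.}
\end{equation}
We also use the bound
\begin{equation}\label{eq:cov}
\|\Cov(U,U')\|_F^2\leq\|\Cov(U)\|\,\E|U'|^2,
\end{equation}
which follows by applying the Cauchy--Schwarz inequality to each coordinate of $U'$.

Take codes with vanishing maximal error probability and $\log|\A_1||\A_2|\geq n\Cavg-o(n)$. For independent inputs supported on their codebooks, Lemma \ref{lem:fano} gives
\begin{equation}\label{eq:indep}
H(\bX_1)+H(\bX_2)\leq\sum_tI(X_{1t},X_{2t};Y_t)-\sum_tI(Y_t;Y^{t-1})+o(n).
\end{equation}
Each term of the first sum is at most $\Cavg$, and the optimal pair is unique. By compactness, whenever the left side is at least $n\Cavg-o(n)$,
\begin{equation}\label{eq:near}
\sum_t|\E X_{it}-p_i|=o(n)\quad(i=1,2),\qquad\sum_tI(Y_t;Y^{t-1})=o(n).
\end{equation}
In particular, (\ref{eq:near}) holds for the uniform distributions on the codebooks.

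\emph{Step 1: Choice of $P_1$ and $P_2$.} For a product distribution $p'=p_1'p_2'$, we have $I_{p'}(X_1,X_2;Y)=\E_{p'}d-D(p'W\|q)$. By (\ref{eq:KT}), $\E_{p'}d\leq\Cavg+L|p_2'-p_2|$. By Pinsker's inequality,
\[
D(p'W\|q)\geq\tfrac12|V_1^\top(p_1'-p_1)|^2-L|p_2'-p_2|.
\]
By (\ref{eq:inj}), there is thus $c>0$ such that
\begin{equation}\label{eq:growth}
I_{p'}(X_1,X_2;Y)\leq\Cavg-2c|p_1'-p_1|^2+L|p_2'-p_2|,
\end{equation}
and such that the same holds with the encoders exchanged.

For a distribution $P$ on $\A_1$, let $B(P)=\sum_t|\E_PX_{1t}-p_1|^2$. Choose $P_1$ to maximize $H(P)+cB(P)$. Comparison with the uniform distribution gives
\[
H(P_1)+cB(P_1)\geq\log|\A_1|.
\]
Now pair $P_1$ with the uniform distribution on $\A_2$, whose marginals satisfy (\ref{eq:near}). Then (\ref{eq:indep}) and (\ref{eq:growth}) give
\[
H(P_1)+2cB(P_1)\leq\log|\A_1|+o(n).
\]
Hence $B(P_1)=o(n)$ and $H(P_1)\geq\log|\A_1|-o(n)$. Choose $P_2$ in the same way.

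From now on, let $(\bX_1,\bX_2)\sim P_1P_2$. Then (\ref{eq:near}) holds, which proves (a).

\emph{Step 2: Consequences of maximality.} The conditional distribution of $\bX_1$ given $O$ is supported on $\A_1$. By the choice of $P_1$,
\[
H(\bX_1|O)+c\,\E B(P_{\bX_1|O})\leq H(\bX_1)+cB(P_1).
\]
Since $\E B(P_{\bX_1|O})=B(P_1)+\E|\E[\xi_1|O]|^2$, this is (b).

For a unit vector $u$ and small $\varepsilon$, let $O=\pm1$ with $\Pr\{O=1|\bX_1\}=\frac12(1+\varepsilon u^\top\xi_1)$. Then
\[
\E[\xi_1|O]=\varepsilon OK_1u,\qquad I(\bX_1;O)=\tfrac12\varepsilon^2u^\top K_1u+o(\varepsilon^2).
\]
Letting $\varepsilon\to0$ in (b), with $n$ fixed, gives $2c|K_1u|^2\leq u^\top K_1u$. Thus $\|K_1\|\leq1/(2c)$. The same arguments apply to encoder 2.

\emph{Step 3: Output correlations.} Let $Z=\sum_tu_t^\top Y_t$, where $\sum_t|u_t|^2=1$. Given the inputs, $Z$ has variance at most one. Its conditional mean is $\bar Z=\sum_tX_{1t}^\top U_tX_{2t}$, where the matrix $U_t$ has entries $u_t^\top W_x$. Since the inputs are independent,
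\[
\Var\bar Z\leq\E\Var(\bar Z|\bX_2)+\E\Var(\bar Z|\bX_1)\leq|\X_1|\|K_1\|+|\X_2|\|K_2\|.
\]
It follows that $\|\Cov(\bY)\|\leq L$.

Put $r_t=\E[Y_t|Y^{t-1}]-\E Y_t$. For $t'<t$ we have $\Cov(Y_{t'},Y_t)=\Cov(Y_{t'},r_t)$. Pinsker's inequality gives $\E|r_t|^2\leq2I(Y_t;Y^{t-1})$. By (\ref{eq:cov}) and (\ref{eq:near}),
\begin{equation}\label{eq:outcorr}
\sum_{t'\neq t}\|\Cov(Y_{t'},Y_t)\|_F^2\leq L\sum_t\E|r_t|^2=o(n).
\end{equation}

\emph{Step 4: Input correlations.} Consider two channel uses with $(X_1,X_1')$ independent of $(X_2,X_2')$. Put $\Delta_i=\Cov(X_i,X_i')$ and $\Delta_Y=\Cov(Y,Y')$. Each of these matrices is a joint distribution minus the product of its marginals. We claim that for some $\beta>0$ and some $L$,
\begin{equation}\label{eq:transfer}
\|\Delta_1\|_F+\|\Delta_2\|_F\leq L\|\Delta_Y\|_F
\end{equation}
whenever the distributions of $X_i$ and $X_i'$ are within $\beta$ of $p_i$ for $i=1,2$.

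If not, there is a sequence along which the marginals tend to $p_1$ and $p_2$, the quantity $r=\|\Delta_1\|_F+\|\Delta_2\|_F$ is positive, and $\Delta_Y/r\to0$. Every limit point has independent outputs, so $r\to0$ by (R2). Expanding the joint output distribution gives
\[
\Delta_Y=V_1^\top\Delta_1V_1+V_2^\top\Delta_2V_2+o(r).
\]
Let $(E_1,E_2)\neq(0,0)$ be a limit point of $(\Delta_1,\Delta_2)/r$. Then $V_1^\top E_1V_1+V_2^\top E_2V_2=0$, and each $E_i$ has zero row and column sums. Applying (\ref{eq:inj}) to each column gives $E_iV_i=0$. Applying it to the rows of $E_i$ gives $E_i=0$. This contradiction proves (\ref{eq:transfer}).

Call $t$ good if $|\E X_{it}-p_i|\leq\beta$ for both $i$. By (\ref{eq:outcorr}) and (\ref{eq:transfer}), the blocks of $K_i$ indexed by two distinct good times contribute $o(n)$ to the squared Frobenius norm. By (\ref{eq:near}), only $o(n)$ times are not good, and each block row or column contributes at most $|\X_i|\|K_i\|^2$. Finally, the $t$th diagonal block differs from $\Sigma_i$ by at most $L|\E X_{it}-p_i|$. These estimates prove (c).

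\subsection{Proof of Lemma \ref{lem:gauss}}

We drop the index $i$ and write $\xi_t$ for the $t$th block of $\xi$. Note that $|\xi_t|^2\leq2$ and $\E|\xi_t|^2\leq1$. Let $O=\sqrt s\,\xi+G_0$, where $G_0$ is an independent standard Gaussian vector. Then $I(\bX;O)\leq sn/2$, so Lemma \ref{lem:white}(b) gives
\[
\E|\E[\xi|O]|^2\leq sn/(2c).
\]

Let $\nu$ be the standard Gaussian distribution on $\mathbb{R}^{|\X|}$. Given $O^{t-1}$, the distribution of $O_t$ is a mixture of translates of $\nu$. Its $\chi^2$-divergence from $\nu$ is $\E[e^{s\xi_t^\top\xi_t'}|O^{t-1}]-1$, where $\xi_t'$ is a conditionally independent copy of $\xi_t$. Since $D\leq\chi^2$, and $e^u\leq1+u+u^2$ for $|u|\leq1$, the chain rule and Jensen's inequality give
\[
D(P_O\|\nu^n)\leq\sum_t\Big(s\,\E\big|\E[\xi_t|O^{t-1}]\big|^2+4s^2\Big)\leq s\,\E|\E[\xi|O]|^2+4s^2n\leq Ls^2n.
\]

Talagrand's inequality \cite{Talagrand} states that $O$ can be coupled with a standard Gaussian vector $G$ so that $\E|G-O|^2\leq2D(P_O\|\nu^n)$. Extend this coupling to $\bX$ through its conditional distribution given $O$. Then
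\[
\E[\xi G^\top]=\sqrt s\,K+\Cov(\xi,G-O).
\]
By (\ref{eq:cov}) and $\|K\|\leq1/(2c)$, the last term has Frobenius norm at most $Ls\sqrt n$. Lemma \ref{lem:white}(c) completes the proof.

\subsection{Proof of Lemma \ref{lem:null}}

Regard each $\log W_x$ as a point of $\mathbb{R}^{\Y}$ modulo constant vectors. This space has dimension at least two. Hence the set $\mathcal{O}$ of positive channels for which no three of these points are collinear is open and has full measure.

Fix supports $S_i\subseteq\X_i$ with $|S_i|\geq2$. Consider the equations
\[
D(W_x\|pW)=r,\qquad x\in S_1\times S_2,
\]
in the unknowns $W\in\mathcal{O}$, $r\in\mathbb{R}$, and $p=p_1p_2$ with these supports. At any solution $r>0$, because the rows are distinct.

We show that the differentials of the equations are linearly independent at every solution. Suppose a combination with coefficients $\alpha_x$ vanishes. Put $q=pW$ and $h=\sum_x\alpha_xW_x/q$. Differentiating with respect to the row $W_x$ gives
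\[
\alpha_x\log(W_x/q)=p(x)h\quad\text{modulo constants},\qquad x\in S_1\times S_2.
\]
If $h$ is not constant, then every $\alpha_x$ is nonzero. At least four of the points $\log W_x$ then lie on the line $\log q+\mathbb{R}h$, which contradicts $W\in\mathcal{O}$. So $h$ is constant. Since $r>0$, no $\log(W_x/q)$ is constant, and therefore every $\alpha_x$ is zero.

The solution set is thus a smooth manifold of dimension
\[
\dim\mathcal{O}+(|S_1|+|S_2|-2)+1-|S_1||S_2|=\dim\mathcal{O}-(|S_1|-1)(|S_2|-1).
\]
This is less than $\dim\mathcal{O}$, so its projection to $\mathcal{O}$ has measure zero. There are finitely many choices of $S_1$ and $S_2$, and the lemma follows.

\subsection{Proof of Corollary \ref{cor:open}}

\emph{A base channel.} Identify each $\X_i$ with a cyclic group. Let $W^0$ have output $(X_1+Z_1,X_2+Z_2)$, where the noise $(Z_1,Z_2)$ is zero with probability $1/2$ and is drawn uniformly otherwise. This matrix is positive and has linearly independent rows, and $I(Z_1;Z_2)>0$. If $|\Y|>|\X_1||\X_2|$, split one output symbol into several in fixed positive proportions. This preserves these properties and all mutual informations.

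The uniform distribution $\pi^0$ satisfies (A1) for $W^0$, with $k=1$ and $R^0=\log|\X_1||\X_2|-H(Z_1,Z_2)$. Under every coupling of the uniform marginals, $H(X_1|X_2,Y)\leq H(Z_1|Z_2)$, and symmetrically. Hence
\begin{equation}\label{eq:slack}
J_1+J_2\geq R^0+I(Z_1;Z_2)>R^0.
\end{equation}

\emph{Condition (A1).} Let $\Phi_W(\pi)=I_\pi(X_1,X_2;Y)+I_\pi(X_1;X_2)$. This function is smooth for positive $W$ and $\pi$. Its critical points in the open simplex are exactly the solutions of (A1), with $R^*=\Phi_W(\pi^*)$. At $(W^0,\pi^0)$, its second derivative in the direction $\pi^0f$, where $\E f=0$, is
\[
\E f^2-\E\big(\E[f|X_1]\big)^2-\E\big(\E[f|X_2]\big)^2-\E\big(\E[f|Y]\big)^2.
\]
On the subspace of functions $f_1(x_1)+f_2(x_2)$, this form equals $-\E(\E[f|Y])^2$. It is negative definite there because the rows are linearly independent. On the orthogonal complement it equals $\E\Var(f|Y)$, which is positive definite because $W^0$ is positive. The Hessian is therefore nonsingular. By the implicit function theorem, every $W$ near $W^0$ has a critical point $\pi^*(W)$ that depends continuously on $W$, with $\pi^*(W^0)=\pi^0$.

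\emph{Conditions (A2)--(A4).} Near $W^0$, the right inverse $W^+=W^\top(WW^\top)^{-1}$ is bounded, and the marginals $p_i$ of $\pi^*(W)$ are bounded away from zero. Define
\[
\Lambda_i(s|y)=p_i(s)+\rho\sum_xW^+(y,x)\big(\mathbf{1}\{s=x_i\}-p_i(s)\big).
\]
For one small $\rho>0$, this is a channel satisfying (A2) throughout a neighborhood of $W^0$. After shrinking the neighborhood, (A3) holds by continuity. By compactness of the simplex, $J_1$ and $J_2$ are lower semicontinuous in $(p_1,p_2,W)$. So (A4) follows from (\ref{eq:slack}) after shrinking it again.

If $\pi^*(W)$ is a product, then (A1) makes $D(W_x\|q^*)$ constant. By Lemma \ref{lem:null}, this happens only on a null set. The channels in the neighborhood for which $\pi^*(W)$ is not a product thus form a nonempty open set. Theorem \ref{thm:exact} gives $\Cmax<\Cavg$ on this set.

\subsection{Proof of Corollary \ref{cor:example}}

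We work in bits. Let $\pi^*$ have uniform marginals and $\Pr\{X_1\neq X_2\}=\alpha$, where $\alpha/(1-\alpha)=2^{b/c}$. A direct calculation gives
\[
D(W_x\|q^*)+\log_2k(x)=\begin{cases}1+a+b+c\log_2(1-\alpha)&\text{if }x_1=x_2,\\1+a+c\log_2\alpha&\text{if }x_1\neq x_2.\end{cases}
\]
The two values agree, so (A1) holds with
\[
R^*=1+a+b-c\log_2(1+2^{b/c})=2a+\tfrac32b-c\log_2\cosh t.
\]
For (A2), let $\Lambda_i$ output $x_i$ when the pair is observed and a fair bit otherwise. This gives $\rho=a$. Since $|k-1|=2\alpha-1=\tanh t$, the hypothesis is (A3).

Under any coupling of uniform inputs, $H(X_1|X_2,Y)=cH(X_1|X_2)\leq c$, with equality for independent inputs. Thus $J_1=J_2=a+b$, and (A4) holds.

Section \ref{sec:exact} shows that $J_{12}=R^*$ for uniform inputs, so Lemma \ref{lem:ach} achieves the stated region. Conversely, Theorem \ref{thm:exact} gives the sum-rate bound. The bounds $R_i\leq a+b$ hold even under average error. Finally, uniform inputs maximize both $H(X_1,X_2)$ and $H(X_1+X_2)$ over independent inputs, so $\Cavg=2a+\frac32b$.

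\subsection{Proof of Corollary \ref{cor:generic}}

Suppose first that every optimal pair has one input constant. Then $C_\mathrm{single}=\Cmax=\Cavg$. By (\ref{eq:KT}), $d$ is constant on the support of every optimal pair. Thus (i), (ii), and (iii) all fail.

Now suppose that some optimal pair has both supports of size at least two. For almost every $W$ and all $x_2\neq x_2'$, the $|\X_1|$ vectors $W_{x_1,x_2}-W_{x_1,x_2'}$ are linearly independent, since $|\Y|-1\geq|\X_1|$. The rows of $V_2$ are then distinct, and so $I(X_2;Y)>0$. By symmetry, $I(X_1;Y|X_2)\geq I(X_1;Y)>0$.

By Proposition \ref{prop:YT}, almost every such $W$ is regular. By Lemma \ref{lem:null}, almost every such $W$ is in $\mathcal{C}^*$, which is (ii). Theorem \ref{thm:strict} then gives $\Cavg>\Cmax\geq C_\mathrm{single}$. This proves (iii), and (i) follows from Proposition \ref{prop:jump}.

\section{Summary}

A maximal-error code must withstand every coupling of its two messages. For MACs with distinct rows, this requirement characterizes the maximal-error capacity region in multi-letter form. Under (A1)--(A4), it gives a single-letter sum-capacity, and hence the exact value of negligible cooperation on an open set of channels. For almost every MAC with $|\Y|\geq|\X_1|+|\X_2|-1$, that value is positive exactly when both encoders are needed to attain $\Cavg$. We do not give a single-letter formula outside (A1)--(A4), and we do not settle the generic behavior for smaller output alphabets.

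\end{document}
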